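# On the probability that a sparse random graph is Hamiltonian

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random graph of finite mean connectivity is Hamiltonian only with exponentially small probability. We compute the exponential rate rigorously and in closed form, for the ensemble $G(N,c/N)$ and every fixed $c>0$. This gives, up to a factor $e^{o(N)}$, the number of labelled Hamiltonian graphs with $N$ vertices and $M$ edges, whenever $M/N$ tends to a constant larger than 1. The rate equals the annealed entropy of Hamiltonian circuits if and only if $c\le 1/2$, and it has a third-order transition at this point, which corresponds to $M/N=5/4$. We also obtain the mean number of edges shared by all Hamiltonian circuits of the conditioned graph.

## I. Introduction

Counting the graphs with $N$ vertices and $M$ edges that have a given property amounts to computing the probability of this property in an Erdős–Rényi ensemble. When $M$ is proportional to $N$, many global properties are exponentially unlikely, and the first quantity to determine is the rate of this decay. It is known for connected graphs [1,2] and for 2-connected graphs [3], which decompose into simple pieces. We consider here the existence of a Hamiltonian circuit, that is, a circuit through all the vertices, for which no such decomposition is available.

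The typical behaviour is well understood. Hamiltonian circuits appear together with minimal degree two, at a mean connectivity of order $\ln N$ [4]. The probability of *not* being Hamiltonian is asymptotic to that of having a smaller degree [5]. At fixed mean connectivity $c$, the longest circuit visits an asymptotically deterministic fraction of the vertices, as shown in [6] for large $c$ and recently in [7] for all $c$. None of these results gives the exponentially small probability that this fraction is one.

The question is suggested by the work of Marinari and Semerjian [8]. They found that the mean number of Hamiltonian circuits of $G(N,c/N)$ grows at the annealed rate $\ln c-1$, which is positive for $c>e$, and they attributed such averages to rare graphs with very many circuits. They proposed to study large deviations of circuit counts with the non-rigorous cavity method of [9], in particular the probability of non-Hamiltonicity in ensembles that are typically Hamiltonian. We ask the opposite question: how rare are the graphs that contribute to this average at all, and when does the average itself measure their rarity?

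The closest earlier results concern planted models, in which a 2-factor (a spanning union of disjoint circuits) is added to $G(N,c/N)$. Sicuro and Zdeborová [10] predicted, and Gaudio, Sandon, Xu and Yang [11] proved, that the planted 2-factor can be recovered almost exactly if and only if $c\le1/2$. This contains in substance the part $c\le 1/2$ of our formula. Planting weights each graph by its number of 2-factors, however, and does not give the probability we seek beyond this point. To our knowledge the rate was not known for any $c>1/2$.

We state the results in Sec. II. The upper bound is proved in Sec. III, by means of a truncated Gaussian integral which is a supermartingale for the removal of forced edges. The lower bound is proved in Sec. IV by building a graph together with its cavity messages, an idea used for $k$-cores in [12]. Section V treats the conditioned graph and Sec. VI concludes. Two appendices contain the computations. The second analyses a variant of the greedy algorithms of [13,14], following the method of those papers and of [15].

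## II. The rate function and its cavity equations

### A. Definitions and results

Throughout, $c>0$ is fixed, $p=c/N$, and $\mathcal H$ is the event that $G(N,p)$ is Hamiltonian. Define

$$
Y(a,b)=1+a+\frac{a^2}{2}-(1+a+b)e^{-b},\qquad
\Phi_c(a,b)=\ln Y(a,b)-\frac{a^2+2ab}{2c}. \tag{1}
$$

For $c\le1/2$ put $b=0$ and $a=\sqrt{2c}$. For $c>1/2$ let $(a,b)$ be the unique positive solution of

$$
(e^b-1)a^2+(e^b-1-2b)a=b^2,\qquad c=b+\frac{a^3e^b}{2(a+b)}. \tag{2}
$$

The first equation is quadratic in $a$, so everything is explicit in terms of $b$. With these values, set

$$
\varphi(c)=\Phi_c(a,b),\qquad \beta(c)=\frac{a^2+2ab}{2c},\qquad \mu(c)=\frac c2+\beta(c).
$$

**Theorem 1.** *For every fixed $c>0$,*

$$
\lim_{N\to\infty}\frac1N\ln\mathbb P(\mathcal H)=\varphi(c)=\min_{0\le b'\le c}\ \max_{a'>0}\ \Phi_c(a',b').
$$

*The existence of a 2-factor has the same rate. One has $\varphi(c)=\ln c-1$ for $c\le1/2$ and $\varphi(c)<\ln c-1$ for $c>1/2$. The function $\varphi$ is analytic except at $1/2$, and as $c\downarrow1/2$,*

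$$
\varphi(c)=\ln c-1-\tfrac13\left(c-\tfrac12\right)^3+O\!\left(\left(c-\tfrac12\right)^4\right). \tag{3}
$$

The *backbone* of a Hamiltonian graph is the set of edges that belong to all its Hamiltonian circuits.

**Theorem 2.** *(a) For fixed $c>0$ and conditionally on $\mathcal H$, the graph has $\mu(c)N+o(N)$ edges with high probability, and its backbone has mean size $\beta(c)N+o(N)$. Here $\beta(c)=1$ for $c\le1/2$ and $\beta(c)<1$ otherwise.*

*(b) The map $\mu$ is an increasing bijection from $(0,\infty)$ to $(1,\infty)$. If $M/N\to\mu(c)$, the number of Hamiltonian graphs with $N$ labelled vertices and $M$ edges is*

$$
H(N,M)=\left(\frac Nc\right)^{M}\exp\left[N\left(\varphi(c)+\frac c2\right)+o(N)\right]. \tag{4}
$$

Some rounded values follow.

| $b$ | $c$ | $\varphi$ | $\ln c-1$ | $\beta$ | $\mu$ |
|---|---|---|---|---|---|
| 0 | 0.500 | −1.693 | −1.693 | 1 | 1.250 |
| 1 | 1.450 | −0.684 | −0.628 | 0.834 | 1.559 |
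| 2 | 2.345 | −0.331 | −0.148 | 0.617 | 1.790 |
| 3 | 3.225 | −0.165 | 0.171 | 0.423 | 2.035 |

### B. The cavity equations

In the Hamiltonian limit the messages of [8] obey $x=\sum_k x_k/\sum_{k<k'}x_kx_{k'}$. We retain only whether a message is $\infty$ (the edge is needed), $0$ (the edge is unusable), or neither, written $*$. A vertex computes the message it sends along an edge from those it receives along its other edges:

> **(W)** Send $\infty$ if at most one input differs from $0$. Send $0$ if at least two inputs equal $\infty$. Otherwise send $*$.

Give a word of length $k$ with $i$ letters $\infty$, $s$ letters $*$ and $l$ letters $0$ the weight $a^ib^sz^l/k!$. Call it *admissible* if $i\le2\le i+s$. When $b+z=c$, the admissible words have total weight $e^cY(a,b)$.

Consider next the words obtained by deleting one letter from an admissible word. Those that produce the output $\infty$, $0$ or $*$ have total weight $e^c$ times the respective right-hand sides of

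$$
\kappa a=(a+b)e^{-b},\qquad \kappa z=\frac{a^2}2,\qquad \kappa b=Y-\frac{a^2}2. \tag{5}
$$

These equations ask that outputs be weighted proportionally to inputs. They imply $Y=\kappa c$.

**Lemma 1.** *The pair $(a,b)$ of Sec. II A is well defined, and:*

1. *it solves (5) with $z=c-b$ and some $\kappa>0$, and $0<2z\le1$;*
2. *$a$ maximizes $\Phi_c(\cdot,b)$;*
3. *$\varphi$ is continuously differentiable, analytic away from $1/2$, and satisfies $c\varphi'(c)=\beta(c)$ and (3);*
4. *$\beta(c)<1$ for $c>1/2$.*

The proof is in App. A. Since $\varphi=\ln c-1$ and $\beta=1$ on $(0,1/2]$, the lemma gives all the stated properties of these two functions.

## III. The upper bound

One cannot simply count fixed points of (W). Every 2-factor provides one, so this count is at least the annealed one. We follow instead the process that removes forced edges, and stop it at a time set by a parameter $b$. In this section $b\in[0,c]$ is arbitrary, and $a,z$ are integration variables. We prove

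$$
\limsup_{N\to\infty}\frac1N\ln\mathbb P(\text{there is a 2-factor})\le\max_{a>0}\Phi_c(a,b). \tag{6}
$$

For $b=0$ the right-hand side is $\ln c-1$, and (6) holds because the mean number of 2-factors is at most $N!\,p^N$. We assume $b>0$ from now on.

### A. The greedy algorithm and the cores

A *state* $\sigma$ gives each vertex $v$ a number $k_v\ge0$ of half-edges and an integer demand $j_v\le 2$, with $\sum_v k_v=2m$ even. It is *feasible* if $0\le j_v\le k_v$ for all $v$. In a feasible state, a vertex with $k_v>0$ is *tight* if $j_v=k_v$, *saturated* if $j_v=0$, and *heavy* otherwise.

The half-edges are paired uniformly at random. A *move* selects a half-edge, reveals its partner, and removes both. If the pair is *kept*, each of its half-edges lowers the demand of its vertex by one. If it is *discarded*, the demands do not change.

The *greedy algorithm* repeats the following, and halts if the state becomes infeasible:

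- keep a pair at the first tight vertex, if there is one;
- failing that, discard a pair at the first saturated vertex, if there is one;
- failing that, discard the pair of a uniformly chosen half-edge.

Moves of the first two kinds are *forced*. They preserve the existence of a set of pairs that meets all the demands exactly.

A feasible state without tight or saturated vertices is a *core*. Its *type* is $\tau=(V_1,V_2,m)$, where $V_j$ is the set of vertices with demand $j$. Let $\pi_\tau$ be the law on cores of type $\tau$ proportional to $\prod_v1/k_v!$.

**Lemma 2.** *Fix $C,\epsilon,\delta>0$. Uniformly over types with $m\le CN$, a core drawn from $\pi_\tau$ has the following property with probability $1-o(1)$. The greedy algorithm started from it reaches a feasible state of total demand at most $\epsilon N$ with probability at least $e^{-\delta N}$.*

This is proved in App. B.

### B. A Gaussian supermartingale

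For $a,z\ge0$ write $t=a+b$ and $r=z+b$, and define

$$
Y_{j,k}=\sum_{\substack{i+s+l=k\\ i\le j\le i+s}}\frac{k!}{i!\,s!\,l!}\,a^ib^sz^l .
$$

This is a sum over words of length $k$, and it vanishes unless $0\le j\le k$. For $k\ge1$,

$$
\partial_aY_{j,k}=kY_{j-1,k-1},\qquad \partial_zY_{j,k}=kY_{j,k-1}, \tag{7}
$$

$$
Y_{j,k}\ge t\,Y_{j-1,k-1},\qquad Y_{j,k}\ge r\,Y_{j,k-1}. \tag{8}
$$

For the first inequality, prefix a word counted by $Y_{j-1,k-1}$ with $\infty$ or $*$. For the second, prefix a word counted by $Y_{j,k-1}$ with $0$ or $*$. Now set

$$
J(\sigma)=\frac1{p^m(2m-1)!!}\int_0^\infty\!\!\int_0^\infty\prod_vY_{j_v,k_v}\;e^{-(t^2+r^2-b^2)/2p}\,da\,dz. \tag{9}
$$

**Lemma 3.** *(i) The mean of $J$ after any move is at most its value before the move.*

*(ii) Suppose that $\sigma$ is feasible, $m\le CN$ and $\rho:=\sqrt{2mp}\ge b$. Then, for large $N$,*

$$
J(\sigma)\ge N^{-3}(b/\rho)^{\sum_vj_v}.
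$$

*Proof.* (i) Suppose that the pair is kept. Let $F$ be the product in (9) after the selected half-edge alone has been removed and the demand of its vertex lowered. By (8) the original product is at least $tF$. Integration by parts gives

$$
\int_0^\infty tF\,e^{-t^2/2p}\,da
=pF|_{a=0}\,e^{-b^2/2p}+p\int_0^\infty\partial_aF\;e^{-t^2/2p}\,da .
$$

The boundary term is nonnegative. By (7), $\partial_aF$ is the sum, over the $2m-1$ possible partners, of the products attached to the resulting states. Dividing by $p^m(2m-1)!!$ proves the claim. For a discarded pair use $r,z$ in place of $t,a$.

(ii) Iterating (8) gives $Y_{j,k}\ge t^jr^{k-j}$. On the region $r\ge\rho$ the product is therefore at least $\rho^{2m}(b/\rho)^{\sum j_v}$. Apply the bound

$$
\int_x^\infty e^{-u^2/2p}\,du\ge \frac{p}{x+\sqrt p}\,e^{-x^2/2p}
$$

with $x=b$ and $x=\rho$. Then use $\rho^{2m}e^{-\rho^2/2p}=(2mp/e)^m\ge p^m(2m-1)!!/\sqrt2$. ∎

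Call a state *small* if $b^2\le2mp<b^2+2p$. Since the total demand is at most $2N$, part (ii) gives $J\ge e^{-o(N)}$ on feasible small states. On cores the same bound holds on average.

**Lemma 4.** *Uniformly over types with $m\le CN$ and $2mp\ge b^2$, one has $\mathbb E_{\pi_\tau}J\ge e^{-o(N)}$.*

*Proof.* Run the greedy algorithm until the state is infeasible, is small, or has total demand at most $\epsilon N$. By Lemma 2 it stops at a feasible state with probability at least $e^{-\delta N}/2$. At such a state Lemma 3(ii) gives $J\ge e^{-O(\epsilon N)-o(N)}$, because $b\le\rho\le\sqrt{2Cc}$. Lemma 3(i) and optional stopping give $\mathbb E_{\pi_\tau}J\ge e^{-\delta N-O(\epsilon N)-o(N)}$. Finally, $\epsilon$ and $\delta$ are arbitrary. ∎

### C. Proof of the bound

Having a 2-factor is an increasing event. By Harris' inequality, also requiring at least $cN/2$ edges costs only a constant factor. The probability of more than $CN$ edges decays at a rate that diverges with $C$. We may thus restrict to $cN/2\le m\le CN$. In particular $2mp\ge c^2\ge b^2$.

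For each degree sequence $k$ in this range, let $\sigma_k$ be the state with all demands equal to 2, and put

$$
\nu(k)=\frac{p^m(2m-1)!!}{\prod_vk_v!}.
$$

A simple graph with these degrees comes from $\prod_v k_v!$ pairings and has probability $p^me^{-cN/2+O(1)}$. Run the greedy algorithm from $\sigma_k$ until the state is infeasible, small, or a core. Only forced moves are made. Let $A(\sigma)$ be the sum over $k$ of $\nu(k)$ times the probability of stopping at $\sigma$. The probability to be bounded is at most

$$
e^{-cN/2+O(1)}\sum_{\sigma\text{ feasible}}A(\sigma). \tag{10}
$$

On the cores of a given type that are not small, $A$ is proportional to $\pi_\tau$. To see this, fix the sequence of vertex pairs removed and the action taken on each. A vertex that is heavy at the end was heavy throughout, since $j_v$ and $k_v-j_v$ never increase. The validity of the sequence therefore does not depend on how the final $2m$ half-edges are distributed within the type. A vertex of the core has only been hit as a partner. If its degree went from $k^0_v$ to $k_v$, its half-edges could be chosen in $k_v^0!/k_v!$ ways. This turns the factor $1/k_v^0!$ of $\nu$ into $1/k_v!$. All other factors depend only on the sequence and on $\tau$.

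Lemmas 3 and 4 now give

$$
\sum_{\sigma\text{ feasible}}A(\sigma)\le e^{o(N)}\sum_\sigma A(\sigma)J(\sigma)\le e^{o(N)}\sum_k\nu(k)J(\sigma_k).
$$

Insert (9) and drop all restrictions on $k$, including parity. Since $\sum_kY_{2,k}/k!=e^rY(a,b)$, the last sum is at most

$$
\int_0^\infty e^{N(r-r^2/2c)}\,dz\int_0^\infty e^{N\Phi_c(a,b)}\,da\le\exp\left[\frac{cN}2+N\max_a\Phi_c(a,b)+O(1)\right].
$$

Together with (10), this proves (6).

## IV. The lower bound

From now on $(a,b,z)$ is the solution in Lemma 1. Write $\omega_\infty=a$, $\omega_*=b$, $\omega_0=z$. If $b=0$, the letter $*$ does not occur and all statements about it are void. Fix a small $\epsilon>0$.

### A. A graph built with its messages

Give each vertex an independent admissible word, with probability equal to its weight divided by $e^cY$. Each letter is a half-edge carrying that incoming message, and (W) determines the outgoing message. Let $n_{xy}$ be the number of half-edges with input $x$ and output $y$.

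Admissibility excludes exactly the combinations $\{x,y\}=\{0,\infty\}$. For all others, (5) gives

$$
\mathbb E\,n_{xy}=N\,\frac{\omega_x\cdot e^c\kappa\,\omega_y}{e^cY}=\frac{\omega_x\omega_y}{p}, \tag{11}
$$

which is symmetric in $x$ and $y$. Pair the half-edges of kind $(x,y)$ with those of kind $(y,x)$, uniformly among maximal pairings. Denote by $\xi$ the words together with the pairing, and by $\mathbb Q$ the law of $\xi$. Let $g(\xi)$ be the simple graph obtained by erasing unpaired half-edges, loops and repetitions of edges.

This is a multitype configuration model whose degrees have exponential tails. With high probability the following standard properties hold:

- each $n_{xy}$ is within $N^{2/3}$ of its mean;
- there are $O(N^{2/3})$ erased objects;
- there are $o(N)$ circuits of length at most $1/\epsilon$.

In that case $m:=\frac12\sum n_{xy}$ satisfies

$$
\frac mN\to\frac{(a+b+z)^2-2az}{2c}=\frac c2+\beta(c).
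$$

By Stirling's formula and (11), the number of maximal pairings is

$$
e^{o(N)}\prod_{x,y}(n_{xy}/e)^{n_{xy}/2}=e^{o(N)}(ep)^{-m}\prod_{x,y}\omega_x^{n_{xy}}.
$$

The last product cancels against the probability of the words. Since $\varphi=\ln Y-\beta$, we obtain

$$
\mathbb Q(\xi)=\frac{(ep)^m\,e^{o(N)}}{(e^cY)^N\prod_vk_v!}
=\frac{e^{-N\varphi(c)+o(N)}}{\prod_vk_v!}\;\mathbb P\big(G(N,p)=g(\xi)\big). \tag{12}
$$

### B. The graph almost determines the messages

Start with all messages equal to $*$, except that unpaired half-edges keep their true inputs, and iterate (W). By induction each message is always either $*$ or correct. A true $0$ is recovered one round after its two inputs $\infty$ are. A true $\infty$ is recovered one round after all its inputs $0$ are.

Explore these dependencies from a random half-edge. To any fixed depth they converge to a branching process. A message $0$ has two children $\infty$, and a message $\infty$ has a Poisson number of children $0$, with mean $z$. Since $2z\le1$, this process dies out almost surely. Hence, with probability at least $1-\epsilon$, a bounded number of rounds recovers all but $\epsilon N$ of the letters.

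### C. The graph has an almost spanning union of long paths

Retain all edges that carry $\infty$ in at least one direction. Consider a vertex with $i$ inputs $\infty$ and $s$ inputs $*$. If $i=2$ or $i+s=2$, it has exactly two retained half-edges and none of kind $(*,*)$. Otherwise it has $i\le1$ retained half-edges and $s>2-i$ half-edges of kind $(*,*)$.

The half-edges of kind $(*,*)$ thus form a core with demands $2-i$, provided that their number is even. This has probability tending to $1/2$ when $b>0$. Given its type $\tau$, the core has law $\pi_\tau$ and is uniformly paired. With high probability it has at most $CN$ pairs, for a constant $C=C(c)$.

Let $X$ be the largest number of its pairs that can be kept without exceeding any demand. Switching two pairs changes $X$ by at most 2. Given the degrees, Azuma's inequality yields

$$
\mathbb Q(|X-\mathbb EX|\ge\epsilon N)\le2e^{-\epsilon^2N/8C}.
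$$

Apply Lemma 2 with $\delta<\epsilon^2/8C$. For almost all degree sequences, $X\ge\frac12\sum j_v-\epsilon N/2$ has probability larger than this tail bound. It follows that $X\ge\frac12\sum j_v-5\epsilon N/2$ with high probability.

Adding the retained edges, we find in $g(\xi)$ a subgraph of maximal degree two with at least $(1-3\epsilon)N$ edges. It has at most $3\epsilon N$ path components, counting isolated vertices, and at most $\epsilon N+o(N)$ circuits. The vertices can therefore be partitioned into exactly $q=\lceil5\epsilon N\rceil$ paths.

### D. Closing the circuit

Call $\xi$ *good* if it has the properties found in Secs. IV A–C. Good outcomes have $\mathbb Q$-probability at least $1/3$ for large $N$. Let $\mathcal A$ be the set of their graphs.

A good $\xi$ with a given graph is specified by three choices:

- the erased objects, including the letters on unpaired half-edges, in $e^{o(N)}$ ways;
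- the order of the half-edges at each vertex, in at most $\prod_v k_v!$ ways;
- the letters not recovered in Sec. IV B, in $e^{O(\epsilon\ln(1/\epsilon))N}$ ways.

Summing (12) over good outcomes gives

$$
\mathbb P(G(N,p)\in\mathcal A)\ge\exp\left[N\varphi(c)-O(\epsilon\ln(1/\epsilon))N\right].
$$

For each $g\in\mathcal A$ fix a partition into $q$ oriented paths. Joining them in cyclic order produces at least $(q-1)!/2$ different sets of $q$ joining edges. Adding such a set gives a Hamiltonian graph $g'$, whose probability is at least $p^q$ times that of $g$.

A given $g'$ has at most $C'N$ edges, with $C'=C'(c)$. It arises at most $\binom{C'N}q2^q$ times, since it suffices to specify the joining edges and which of them were already in $g$. Consequently

$$
\mathbb P(\mathcal H)\ge\frac{(q-1)!\,p^q}{2^{q+1}\binom{C'N}{q}}\;\mathbb P(G(N,p)\in\mathcal A)
\ge\exp\left[N\varphi(c)-O(\epsilon\ln(1/\epsilon))N\right].
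$$

Let $\epsilon\to0$. By (6), the maximum $\max_{a'}\Phi_c(a',b')$ is an upper bound on the rate for every $b'\in[0,c]$. By Lemma 1 it equals $\varphi(c)$ at $b'=b$. This proves Theorem 1. ∎

## V. The typical Hamiltonian graph

We now prove Theorem 2. Since $\mathcal H$ is increasing and $\varphi$ is continuous, Theorem 1 also holds when $Np$ merely tends to $c$. Taking $p/(1-p)=e^\theta/N$, we get

$$
\frac1N\ln\sum_MH(N,M)\left(\frac{e^\theta}N\right)^M\longrightarrow\varphi(e^\theta)+\frac{e^\theta}2 .
$$

The functions on the left are convex in $\theta$. The limit is differentiable, with derivative $\mu(e^\theta)$. Hence, conditionally on $\mathcal H$, the number of edges $M$ satisfies $M/N\to\mu(c)$ in probability and in mean.

The backbone consists of the edges whose deletion destroys $\mathcal H$. Russo's formula and direct differentiation give

$$
\mathbb E\big[\,|\text{backbone}|\;\big|\;\mathcal H\big]
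=p\frac{d}{dp}\ln\mathbb P(\mathcal H)
=\frac{\mathbb E[M\mid\mathcal H]-p\binom N2}{1-p}.
$$

The right-hand side is $\beta(c)N+o(N)$, which proves (a).

By convexity $\mu$ is nondecreasing. It equals $1+c/2$ on $(0,1/2]$, and it is analytic and unbounded beyond. It is therefore an increasing bijection onto $(1,\infty)$.

Let $h(M)$ be the fraction of graphs with $M$ edges that are Hamiltonian. It is nondecreasing in $M$. Let $B_c(M)$ be the probability that $G(N,c/N)$ has $M$ edges. For $M=O(N)$,

$$
\frac1N\ln B_c(M)=\frac MN\ln\frac{ecN}{2M}-\frac c2+o(1). \tag{13}
$$

Suppose that $M/N\to\mu(c)$. Clearly $B_c(M)h(M)\le\mathbb P(\mathcal H)$. For $c'<c$, part (a) provides $M'=\mu(c')N+o(N)<M$ such that

$$
B_{c'}(M')h(M')\ge e^{N\varphi(c')-o(N)}.
$$

Use $h(M)\ge h(M')$, let $c'\uparrow c$, and apply (13). This gives $B_c(M)h(M)=e^{N\varphi(c)+o(N)}$, which is (4). ∎

When $M/N$ tends to a limit in $(1,5/4]$, formula (4) agrees, up to $e^{o(N)}$, with the number of ways to choose a circuit and then $M-N$ chords. For a limit $\mu>5/4$ that count is exponentially too large. Indeed, the upper bound in (4) holds with any value of $c$, and at $c=2(\mu-1)$ one has $\varphi(c)<\ln c-1$.

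## VI. Conclusions and perspectives

For $c\le1/2$, the annealed entropy of [8] is exactly the rate at which Hamiltonian graphs are rare, and all Hamiltonian circuits of the conditioned graph share $N-o(N)$ edges with high probability. For $c>1/2$, the conditional mean number of circuits grows at the positive rate $\ln c-1-\varphi(c)$, and the mean size of the backbone falls to $\beta(c)N$.

We have not determined the subexponential factors, nor the typical number of Hamiltonian circuits in the conditioned graph when $c>1/2$. Atypically long circuits of length $\ell N$ with $\ell<1$ should involve the unbounded hard fields of [8] in place of three letters. Lemma 3 extends to larger demands, but the argument of App. B does not, so the corresponding question for $k$-factors with $k\ge3$ is left open.

## Appendix A: Solution of the cavity equations

We first prove an inequality that is used in both appendices. For $\lambda>0$ and $x_1,x_2\ge0$,

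$$
\lambda^2e^\lambda x_1(x_1+\lambda x_2)\le\left[x_1(e^\lambda-1)+x_2(e^\lambda-1-\lambda)\right]^2. \tag{A1}
$$

Put

$$
P=e^\lambda-1-\lambda=\lambda^2\int_0^1(1-u)e^{\lambda u}\,du,\qquad
Q=\lambda e^\lambda-e^\lambda+1=\lambda^2e^\lambda\int_0^1(1-u)e^{-\lambda u}\,du.
$$

The Cauchy–Schwarz inequality gives $4PQ\ge\lambda^4e^\lambda$. The bracket in (A1) equals $[(x_1+\lambda x_2)P+x_1Q]/\lambda$. Its square is at least $4x_1(x_1+\lambda x_2)PQ/\lambda^2$, which proves (A1).

We turn to Lemma 1. For $c\le1/2$, equations (5) hold with $\kappa=1$ and $z=c$, and $\Phi_c(\cdot,0)$ has its maximum $\ln c-1$ at $\sqrt{2c}$.

**The branch $b>0$.** The first equation in (2) reads

$$
D(a,b):=a(1+a)e^b-a-(a+b)^2=0.
$$

It has a unique positive root $a$, which is simple. Define $\kappa$ and $z$ by the first two equations in (5). Then $D=0$ is equivalent to the third, and $c=b+z$ is the second equation in (2).

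Apply (A1) with $(\lambda,x_1,x_2)=(b,a,1)$. The bracket equals $\kappa be^b$, so $a(a+b)e^{-b}\le\kappa^2$. This says that $a^2\le\kappa$, that is, $2z\le1$.

**Monotonicity.** Since $D(e^{-b},b)<0<D(1,b)$, we have $a<1$ and $\alpha:=ae^b>1$. The derivative of $D$ with respect to $b$ at fixed $\alpha$ is

$$
-a(\alpha-1)-2(a+b)(1-a)<0,
$$

so $\alpha$ increases with $b$. The equation $D=0$ also gives

$$
\kappa^2=\alpha^{-1}+e^{-b}(1-\alpha^{-1}),
$$

which decreases with $b$. Hence $ze^{2b}=\alpha^2/2\kappa$ has a positive derivative, and $dc/db>1-2z\ge0$.

Dividing the first equation in (2) by $b$ shows that the root is analytic at $b=0$ as well, with

$$
a=1-\frac{b^2}3+O(b^3),\qquad c=\frac12+b-\frac{b^2}{12}+O(b^3),\qquad \beta=1-\frac{b^2}2+O(b^3). \tag{A2}
$$

Thus $b\mapsto c$ is an analytic bijection from $(0,\infty)$ onto $(1/2,\infty)$ with an analytic inverse, and the two branches meet at $c=1/2$.

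**Extremality.** By (5), $\partial_aY=\kappa(a+b)$, $\partial_bY=\kappa a$ and $Y=\kappa c$. Both partial derivatives of $\Phi_c$ therefore vanish. Moreover, for all $a,b\ge0$,

$$
(\partial_aY)^2-Y\,\partial_a^2Y=\frac{a^2}2+a(1-e^{-b})+e^{-b}(e^{-b}-1+b)\ge0.
$$

So $\Phi_c$ is concave in $a$, and the stationary value of $a$ is a maximizer. Stationarity also gives $\varphi'=\partial_c\Phi_c=\beta/c$, and integrating (A2) yields (3). Finally, (5) gives

$$
2Y(1-\beta)=2\left[1-\left(1+b+\tfrac{b^2}2\right)e^{-b}\right]+a\left[1-(1+b)e^{-b}\right],
$$

which is positive for $b>0$. ∎

## Appendix B: Analysis of the greedy algorithm on a random core

We prove Lemma 2. Call a half-edge *light* if its vertex is tight or saturated, and *heavy* otherwise.

Consider an auxiliary process started from $\pi_\tau$. It follows the greedy rules, except that, once the selected half-edge has been removed, its partner is drawn uniformly among the heavy half-edges. Its states are always feasible. We run it as long as there are more than $\epsilon N/4$ heavy vertices.

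**Claim.** For every fixed $\gamma>0$, with probability $1-o(1)$ uniformly in $\tau$, there are never more than $\gamma N$ light half-edges.

The claim implies the lemma. By Markov's inequality, for $\pi_\tau$-almost all initial cores the event in the claim has conditional probability at least $1/2$. Along such a trajectory, a uniform partner is heavy with probability at least $1-4\gamma/\epsilon$ at each move. The trajectory is therefore at least $(1-4\gamma/\epsilon)^{CN}$ times as likely for the true algorithm as for the auxiliary one. It ends with total demand at most $\epsilon N/2+\gamma N$. Taking $\gamma$ small enough proves Lemma 2.

**The heavy degrees.** Reveal the vertices touched so far, the demands, and the degrees of the vertices that are not heavy. This determines the number $K$ of heavy half-edges. Given this information, the heavy degrees have law proportional to $\prod_v1/k_v!$, subject to $k_v>j_v$ and $\sum k_v=K$. Indeed, this holds initially, and choosing $v$ with probability $k_v/K$ turns $1/k_v!$ into $1/(k_v-1)!$.

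Equivalently, they are independent Poisson variables of parameter $\lambda$, each conditioned to exceed $j_v$, and further conditioned on their sum $S$ being $K$. Choose $\lambda$ so that $\mathbb ES=K$. Then $\lambda\le8C/\epsilon$. If all degrees are minimal, we take $\lambda=0$ and read the formulas below as limits.

The variable $S$ is log-concave with variance $O(N)$, so $\mathbb P(S=K)\ge N^{-O(1)}$. To check this, suppose that the atom at $K$ is smaller than $1/2$. Each side of $K$ then contributes at least $1/4$ to $\mathbb E|S-K|$. Distances larger than $8\operatorname{Var}S+1$ contribute less than $1/8$. By unimodality, on one of the two sides no atom exceeds the one at $K$, and the bound follows.

Hoeffding's inequality, the Poisson tail bound and a union bound over the $O(N)$ moves now give the following, with probability $1-o(1)$. At all times the degrees are at most $\ln N$, and the number of heavy vertices of demand $j$ and degree $k>j$ is

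$$
x_j\frac{\lambda^k}{k!}+O(N^{2/3}), \tag{B1}
$$

where $x_1,x_2,\lambda$ depend on the time and

$$
K=\lambda\left[x_1(e^\lambda-1)+x_2(e^\lambda-1-\lambda)\right].
$$

**The drift.** Keeping a pair never creates a tight vertex. Group the moves into rounds, each consisting of one discarding move and the keeping moves it triggers, of which there are at most four. Let $L$ be the number of half-edges at saturated vertices. At any time, the number of light half-edges is at most $L+4$.

Consider a round that starts with $L>0$ in a state satisfying (B1). Its first move lowers $L$ by one. This move creates one tight half-edge if the partner has $(j,k)=(1,2)$, and two if it has $(j,k)=(2,3)$. The mean number created is

$$
\frac{\lambda^2(x_1+\lambda x_2)}{K}+o(1).
$$

Each ensuing keeping move adds $k-1$ to $L$ if its partner has demand 1 and degree $k$, and adds nothing otherwise. The mean addition is

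$$
\frac{x_1\lambda^2e^\lambda}{K}+o(1).
$$

By (A1), the product of these two means is at most $1+o(1)$. The drift of $L$ in such a round is thus at most $o(1)$, and every round changes $L$ by at most $4\ln N$.

Stop the process if (B1) or the degree bound fails. By Azuma's inequality, an excursion of $L$ away from zero reaches $\gamma N/2$ within $CN$ rounds with probability at most $\exp[-\Omega(N/\ln^2N)]$. A union bound over the starting times of the excursions proves the claim. ∎
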